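\documentclass[12pt]{article}
\usepackage[top=27mm, bottom=27mm, left=22mm, right=22mm]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{question}[theorem]{Question}

\begin{document}
\title{An exponentially stronger Singleton-type bound for list-decoding when the list size does not divide the radius, and related results}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fix a list size $L\ge2$ and a relative radius $0<r<\frac{L}{L+1}$, and let $t=\lfloor rn\rfloor$ and $k=n-\lfloor\frac{L+1}{L}t\rfloor$. Goldberg, Shangguan and Tamo proved that an $(r,L)$ list-decodable code of length $n$ over an alphabet of size $q\ge L$ has at most $(1+o(1))q^k$ codewords. Generic Reed--Solomon codes attain the size $q^k$ when $L$ divides $t$. We show that whenever $L$ does not divide $t$, the factor $1+o(1)$ can be replaced by $2^{-\Omega(n)}$, for arbitrary codes and uniformly over all alphabet sizes. For $q\le 2^{O(n)}$ this is best possible up to the constant in the exponent. If $L\nmid t$ and $k\ge L$, the factor also tends to zero with $q$ at every fixed length. Hence, for $k\ge L$, the order of magnitude $q^k$ is attained exactly when $L$ divides $t$.

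Our method also improves the known bounds on the alphabet size, with no divisibility assumption. If the rate and the radius are bounded away from zero, then arbitrarily long codes with rate within $\epsilon$ of the Singleton-type bound need $q\ge\exp(\Omega(\frac{\log L}{L\epsilon}))$. In the previous bound for arbitrary codes, due to Alrabiah, Guruswami and Li, the coefficient of $1/\epsilon$ is exponentially small in $L$. We also obtain $q\ge\exp(\Omega(\sqrt{\epsilon^{-1}\log\epsilon^{-1}}))$, uniformly in $L\ge 2$.
\end{abstract}

\section{Introduction}

A list decoder answers a corrupted word with a short list of codewords, and it succeeds if the transmitted codeword is on the list. The model goes back to Elias \cite{Eli57} and Wozencraft \cite{Woz58}. Its basic combinatorial problem is to find the size of the largest code with a given length, alphabet, decoding radius and list size. For constant list size and large alphabets, the main upper bounds are generalizations of the Singleton bound. In this paper we show that for most radii the known generalizations are too large by a factor that is exponential in the length.

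We first fix some terminology. Write $[q]=\{1,\ldots,q\}$. A {\it code} of length $n$ is a set $C\subseteq[q]^n$, and its {\it rate} is $\frac1n\log_q|C|$. The {\it Hamming ball} $B_t(y)$ is the set of words of $[q]^n$ that differ from $y$ in at most $t$ coordinates. Logarithms are binary unless a base is shown.

\begin{definition}
Let $r\in(0,1)$ and $L\in\mathbb N$, and put $t=\lfloor rn\rfloor$. We call $C\subseteq[q]^n$ {\it $(r,L)$ list-decodable} if no ball $B_t(y)$ contains more than $L$ of its codewords. The largest size of such a code is denoted by $A_q(n,r,L)$.
\end{definition}

\paragraph{Unique decoding.} For $L=1$ the definition says that the minimum distance exceeds $2t$. For $r<1/2$ the Singleton bound then gives $|C|\le q^{n-2t}$, and Reed--Solomon (RS) codes attain this for every prime power $q\ge n$.

\paragraph{List-decoding.} From now on $q\ge2$, $L\ge2$ and $0<r<\frac{L}{L+1}$. The role of $n-2t$ is then played by the integer $k$ below, and $\rho$ is the corresponding limiting rate:
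\[
k:=n-\Big\lfloor\frac{L+1}{L}t\Big\rfloor,\qquad \rho:=1-\frac{L+1}{L}r .
\]

\subsection{Summary of main results}

All of our upper bounds apply to arbitrary codes. They assume neither linearity nor a large minimum distance.

\paragraph{Singleton-type upper bounds for list-decoding.} The starting point is a bound of Shangguan and Tamo.

\begin{theorem}[Theorem 1.2 in \cite{ST20}]\label{thm:ST}
$A_q(n,r,L)\le Lq^k$.
\end{theorem}

The main theorem of Goldberg, Shangguan and Tamo removes the factor $L$ asymptotically.

\begin{theorem}[Theorem 3.1 in \cite{GST21}]\label{thm:GST}
For fixed $r,L$ and $n\to\infty$,
\[
A_q(n,r,L)\le\max\{(1+o(1))q,\,L\}\cdot q^{k-1}.
\]
\end{theorem}

When $L\mid t$ and $q$ is large, this is asymptotically sharp, by a theorem of Brakensiek, Gopi and Makam.

\begin{theorem}[\cite{BGM23}]\label{thm:BGM}
If $L\mid t$, then over every sufficiently large finite field there is an $(r,L)$ list-decodable RS code of length $n$ and dimension $k$.
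\end{theorem}

The other $L-1$ residue classes of $t$ are less well understood. There, long linear codes have at most $q^{k-1}$ codewords \cite{GST21,Rot21} (see also \cite{LQ26}). Nonlinear codes can be much larger, and for $L=2$ they reach size $q^{k-o(1)}$ as $q\to\infty$ \cite{GST21}. For arbitrary codes, the strongest improvement of Theorem \ref{thm:GST} that we know of follows from the work of Alrabiah, Guruswami and Li \cite{AGL24}. It saves a factor $2^{\alpha n}$ provided that $q\le2^{\alpha n}$, where $\alpha>0$ is exponentially small in $L$. It gives no saving over much larger alphabets. The recent Singleton-type bound for list-recovery in \cite{BCPZ26} does not improve Theorem \ref{thm:ST} in the case of list-decoding.

We prove the following bounds.

\begin{itemize}
\item Our main result, Theorem \ref{thm:main}, states that if $L\nmid t$, then for all $n$ and all $q$,
\[
A_q(n,r,L)\le 2L\Big(\frac23\Big)^{m/2}q^k,\qquad\text{where } m=\min\Big\{\Big\lfloor\frac tL\Big\rfloor,\Big\lfloor\frac k2\Big\rfloor\Big\}.
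\]
For fixed $r$ and $L$ this replaces the factor $1+o(1)$ of Theorem \ref{thm:GST} by $2^{-\Omega(n)}$, uniformly in $q$. If $L\mid t$, the same bound holds with an extra factor $\frac32\sqrt q$. Theorem \ref{thm:BGM} shows that some extra factor is needed in that case.

\item Over large alphabets the saving is a binomial coefficient. If $L\nmid t$ and $q\ge k\ge2$, then Corollary \ref{cor:binomial} gives
\[
A_q(n,r,L)\le Lq^{k-1}+3L\binom{n-t}{k-1}^{-1}q^k .
\]

\item If $L\nmid t$ and $k\ge L$, then $A_q(n,r,L)=o(q^k)$ as $q\to\infty$, uniformly in $n$ and $r$ (Theorem \ref{thm:removal}). Thus for fixed $n,r,L$ with $k\ge L$, the largest code has size $\Theta(q^k)$ if and only if $L\mid t$.
\end{itemize}

\begin{remark}
The first two bounds come from a single inequality, Theorem \ref{thm:general}. Its proof uses a configuration that is due to Brakensiek, Dhar and Gopi \cite{BDG22} for linear MDS codes with $L=2$, and to \cite{AGL24} in general. The configuration consists of one codeword and $L$ of its neighbors that coincide on a further block of coordinates. We add two ingredients. First, the remainder of $t$ modulo $L$ supplies the coordinates of that block, so that no power of $q$ is lost. Second, we apply the configuration at all levels of agreement at once. This avoids passing to a subcode of large distance, which is the step in \cite{AGL24} that loses a factor exponential in $L$.

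Related counts around a single edge or codeword appear in the proof by Gishboliner and Solymosi \cite{GiS26} of a theorem of Keevash and Long \cite{KL20} on linear hypergraphs, and in the work of Zhang and Shangguan \cite{ZS27} on average-radius list-decoding. The third bound adapts the removal argument of Ruzsa and Szemer\'edi \cite{RS78}, in the form used for sparse hypergraphs in \cite{GeS17}.
\end{remark}

\paragraph{Lower bounds on the alphabet size.} For a fixed alphabet, define the best rate and its gap to the Singleton-type bound by
\[
R_q(r,L):=\limsup_{n\to\infty}\frac1n\log_qA_q(n,r,L),\qquad \epsilon_q(r,L):=\rho-R_q(r,L).
\]
Suppose that $r$ and $\rho$ are bounded away from zero. Random codes achieve a gap of $\epsilon$ with $q=2^{O(1/\epsilon)}$. Conversely, it is shown in \cite{AGL24} that $q\ge2^{\alpha/\epsilon}$ is necessary, with $\alpha=\exp(-O(L))$ for arbitrary codes and with better constants in special cases, such as average-radius list-decoding. That paper poses the following problem.

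\begin{question}[Question 5.1 in \cite{AGL24}]\label{que}
Does a gap of at most $\epsilon$ force $q\ge2^{\Omega(1/\epsilon)}$, with an implied constant that does not depend on $L\ge2$?
\end{question}

The volume bound gives $q\ge2^{\Omega(\min\{L,1/\epsilon\})}$. Uniformly in $L$, the two known bounds together yield only a polynomial in $1/\epsilon$, the worst case being $L=\Theta(\log\frac1\epsilon)$. In Corollary \ref{cor:alphabet} we prove that
\[
\log q=\Omega\Big(\frac{\log L}{L\epsilon}\Big)\qquad\text{and}\qquad \log q=\Omega\Big(\sqrt{\epsilon^{-1}\log\epsilon^{-1}}\Big),
\]
with constants that depend only on $\min\{r,\rho\}$. This is partial progress on Question \ref{que}, which we do not settle.

\paragraph{Tightness of the bounds.} For fixed $r,L$ with $L\nmid t$, and for all $q\le2^{O(n)}$, our main result and random coding together give $A_q(n,r,L)=2^{-\Theta(n)}q^k$. We do not determine the constant in the exponent. For the closely related quantity $\epsilon_q(r,L)\log q$, however, the ratio of our lower and upper bounds tends to $1-1/L$ when $q\to\infty$ and then $\rho\to0$. Both statements are in Corollary \ref{cor:tight}.

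\subsection{Organization}
Section \ref{sec:prelim} collects notation and two known lemmas. The general inequality and the main theorem are proved in Section \ref{sec:bounds}. Section \ref{sec:removal} treats growing alphabets, and Section \ref{sec:alphabet} treats fixed ones. In Section \ref{sec:tight} we compare the upper bounds with constructions.

\section{Preliminaries and notations}\label{sec:prelim}

For a word $x$ and a set $S\subseteq[n]$ we write $x_S$ for the restriction of $x$ to $S$, and $I(x,y)=\{i:x_i=y_i\}$ for the agreement set of two words. The family of $s$-subsets of $T$ is $\binom Ts$, and $h$ is the binary entropy function. Parts of a partition are allowed to be empty.

Throughout the paper the integers $a,b$ are defined by $t=La+b$ and $0\le b\le L-1$. Then $k=n-t-a$, and $k\ge1$ because $r<\frac L{L+1}$. We will repeatedly use the identities
\begin{equation}\label{eq:params}
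n=k+(L+1)a+b\qquad\text{and}\qquad n-t=k+a.
\end{equation}
In particular, $x\in B_t(y)$ if and only if $|I(x,y)|\ge k+a$. For fixed $r,L$ and $n\to\infty$ we have $k/n\to\rho$ and $a/n\to r/L$, so that $\binom{k+a}{k}=2^{(\beta+o(1))n}$, where
\begin{equation}\label{eq:beta}
\beta:=(1-r)\,h\Big(\frac{\rho}{1-r}\Big)=\rho\log\frac{1-r}{\rho}+\frac rL\log\frac{L(1-r)}{r}.
\end{equation}

The first lemma is the asymptotic form of the inequality $|C|\cdot|B_t(y)|\le Lq^n$.

\begin{lemma}[Volume bound, see Chapter 7 of \cite{GRS}]\label{lem:volume}
If $r\le1-1/q$, then $R_q(r,L)\le1-\frac{r\log(q-1)+h(r)}{\log q}$. If $r>1-1/q$, then $R_q(r,L)=0$.
\end{lemma}

The second lemma is needed only in Section \ref{sec:removal}. Let $K_v^{(u)}$ be the complete $u$-uniform hypergraph on $v$ vertices.

\begin{lemma}[Hypergraph removal \cite{Gow07,NRS06,RS04}]\label{lem:removal}
For all integers $v>u\ge2$ and every $\eta>0$ there is $\delta>0$ with the following property. If a $u$-uniform hypergraph on $N$ vertices contains at most $\delta N^v$ copies of $K_v^{(u)}$, then all of these copies can be destroyed by deleting at most $\eta N^u$ edges.
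\end{lemma}

\section{Singleton-type bounds for list-decoding}\label{sec:bounds}

\subsection{A general upper bound}

The following inequality has two free parameters, $s$ and $e$, which we will choose in the next subsection.

\begin{theorem}\label{thm:general}
Let $C\subseteq[q]^n$ be $(r,L)$ list-decodable. Let $1\le s\le k$ and $0\le e\le a$ be integers, and put $J=b+(L-1)e$. Then
\[
|C|\le Lq^{\max\{s,\,k-J\}}+(L-1)\Big(\frac{q}{q-1}\Big)^{s}\binom{s+a+J}{s}^{-1}q^{k+e}.
\]
\end{theorem}

\begin{proof}
We may assume that $C$ is nonempty. Let $j=\min\{J,k-s\}$, so that $k-j=\max\{s,k-J\}$. Partition $[n]$ into sets $Z,T,U,P_1,\ldots,P_L$ of sizes
\[
|Z|=k-s-j,\qquad |T|=s+a+J,\qquad |U|=j+e,\qquad |P_i|=a-e .
\]
These sizes are nonnegative, and by \eqref{eq:params} their sum is $k+(L+1)a+J-(L-1)e=n$. By averaging, there is a subcode $D\subseteq C$ with $|D|\ge|C|/q^{|Z|}$ whose codewords all have the same restriction to $Z$. For $c\in D$ and an integer $v\ge0$, let $N_v(c)$ be the number of codewords $c'\in D\setminus\{c\}$ with $|I(c,c')\cap T|\ge s+v$.

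\begin{claim}\label{claim}
For every $c\in D$ and every $v\ge0$ we have $N_v(c)\le(L-1)q^{\max\{0,\,j+e-v\}}$.
\end{claim}

\begin{proof}
Choose $U'\subseteq U$ of size $\max\{0,j+e-v\}$. If the claim fails, then by the pigeonhole principle there are $L$ distinct codewords $c^1,\ldots,c^L$, all counted by $N_v(c)$, that have the same restriction to $U'$. Define $y\in[q]^n$ by
\[
y_{Z\cup T}=c_{Z\cup T},\qquad y_U=c^1_U,\qquad y_{P_i}=c^i_{P_i}\quad\text{for } i\in[L].
\]
Then $|I(c,y)|\ge|Z|+|T|=k+a+J-j\ge k+a$. Each $c^i$ agrees with $y$ on all of $Z$, $U'$ and $P_i$, and on at least $s+v$ coordinates of $T$. Hence
\[
|I(c^i,y)|\ge(k-s-j)+(j+e-v)+(a-e)+(s+v)=k+a .
\]
So $B_t(y)$ contains the $L+1$ distinct codewords $c,c^1,\ldots,c^L$, a contradiction.
\end{proof}

Put $B=\binom{s+a+J}{s}$. Let $X$ be the number of triples $(c,c',S)$ such that $c,c'\in D$ are distinct, $S\in\binom Ts$, and $c_S=c'_S$. For a fixed $S$, the restriction to $S$ splits $D$ into at most $q^s$ classes. The Cauchy--Schwarz inequality therefore gives
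\begin{equation}\label{eq:lower}
X\ge B\Big(\frac{|D|^2}{q^s}-|D|\Big).
\end{equation}
On the other hand, a pair $(c,c')$ with exactly $s+w$ agreements in $T$, where $0\le w\le a+J$, lies in $\binom{s+w}{s}=\sum_{v=0}^{w}\binom{s-1+v}{s-1}$ triples. Summing over all pairs and applying Claim \ref{claim}, we get
\begin{align}
X=\sum_{c\in D}\sum_{v=0}^{a+J}\binom{s-1+v}{s-1}N_v(c)
&\le(L-1)|D|\sum_{v=0}^{a+J}\binom{s-1+v}{s-1}\big(1+q^{j+e-v}\big)\notag\\
&\le(L-1)|D|\Big(B+q^{j+e}\Big(\frac q{q-1}\Big)^s\Big).\label{eq:upper}
\end{align}
The last step uses the series $\sum_{v\ge0}\binom{s-1+v}{s-1}z^v=(1-z)^{-s}$ at $z=1/q$. Comparing \eqref{eq:lower} with \eqref{eq:upper} yields
\[
|D|\le Lq^s+(L-1)\Big(\frac q{q-1}\Big)^sB^{-1}q^{s+j+e}.
\]
The theorem follows on multiplying by $q^{|Z|}=q^{k-s-j}$.
\end{proof}

The simplest choice of parameters already gives an exponential saving over large alphabets.

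\begin{corollary}\label{cor:binomial}
If $L\nmid t$ and $q\ge k\ge2$, then
\[
A_q(n,r,L)\le Lq^{k-1}+3L\binom{n-t}{k-1}^{-1}q^k .
\]
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:general} with $s=k-1$ and $e=0$. Since $J=b\ge1$, we have $\max\{s,k-J\}=k-1$ and $s+a+J\ge k+a=n-t$. Since $q\ge k$, we have $(\frac q{q-1})^{k-1}<3$.
\end{proof}

In particular, if $L\nmid t$ and $2\le k\le q\le\binom{n-t}{k-1}$, then every $(r,L)$ list-decodable code has size at most $4Lq^{k-1}$. Throughout this range, nonlinear codes obey the bound known for linear codes up to a factor of $4L$.

\subsection{Exponential savings over every alphabet}

Increasing $e$ tends to reduce the first term of Theorem \ref{thm:general} at the expense of the second. The next lemma balances the two.

\begin{lemma}\label{lem:balance}
Let $1\le s\le k$ be an integer, and suppose that $G:=\binom{s+a+b}{s}(1-\frac1q)^s\ge1$. Then
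\begin{align}
A_q(n,r,L)&\le2L\max\big\{q^s,\ q^{k-b/L}(q/G)^{1-1/L}\big\},\label{eq:bal1}\\
A_q(n,r,L)&\le2L\max\big\{q^s,\ q^kG^{-b/(b+1)}\big\}.\label{eq:bal2}
\end{align}
\end{lemma}

\begin{proof}
Write $G=q^g$. The number $Gq^{-(a+b)}$ is a term of a binomial distribution, so $0\le g\le a+b$. Since $J\ge b$, Theorem \ref{thm:general} shows that for every integer $0\le e\le a$,
\begin{equation}\label{eq:three}
A_q(n,r,L)\le2L\max\big\{q^s,\ q^{k-b-(L-1)e},\ q^{k+e-g}\big\}.
\end{equation}
Let $\theta=(g-1-b)/L$ and $e=\lfloor\theta\rfloor+1$. We have $-1\le\theta\le(a-1)/L<a$, so $0\le e\le a$. As $\theta<e\le\theta+1$, both $-b-(L-1)e$ and $e-g$ are at most
\[
-b-(L-1)\theta=\theta+1-g=-\frac bL+\Big(1-\frac1L\Big)(1-g).
\]
This proves \eqref{eq:bal1}.

For \eqref{eq:bal2}, suppose first that $q\le G^{1/(b+1)}$. As $L-1-b\ge0$, the second term in \eqref{eq:bal1} is
\[
q^k\,q^{\frac{L-1-b}{L}}\,G^{-\frac{L-1}{L}}\le q^k\,G^{\frac{L-1-b}{L(b+1)}-\frac{L-1}{L}}=q^kG^{-\frac{b}{b+1}} .
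\]
If instead $q>G^{1/(b+1)}$, then both $q^{-b}$ and $G^{-1}$ are at most $G^{-b/(b+1)}$, and we apply \eqref{eq:three} with $e=0$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $q\ge2$, $L\ge2$, $n\ge1$ and $0<r<\frac L{L+1}$. Put $t=\lfloor rn\rfloor$, $k=n-\lfloor\frac{L+1}Lt\rfloor$ and $m=\min\{\lfloor t/L\rfloor,\lfloor k/2\rfloor\}$. Then every $(r,L)$ list-decodable code $C\subseteq[q]^n$ satisfies
\[
|C|\le\begin{cases}
2L\,(2/3)^{m/2}\,q^k & \text{if } L\nmid t,\\[2pt]
3L\,(2/3)^{m/2}\,q^{k+1/2} & \text{if } L\mid t.
\end{cases}
\]
\end{theorem}

\begin{proof}
For $m=0$ this follows from Theorem \ref{thm:ST}. For $m\ge1$ we use Lemma \ref{lem:balance} with $s=m$. Since $2m\le k$, we have $q^s\le2^{-m}q^k$. Note also that $\binom{2i+1}{i}\ge3^i$ for all $i\ge0$, because $\binom{2i+3}{i+1}/\binom{2i+1}{i}=\frac{2(2i+3)}{i+2}\ge3$.

Suppose that $L\nmid t$. Then $a+b\ge m+1$, and so $G\ge\binom{2m+1}{m}2^{-m}\ge(3/2)^m$. As $\frac b{b+1}\ge\frac12$, the bound follows from \eqref{eq:bal2}.

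Suppose that $L\mid t$. Then $G\ge\binom{2m}{m}2^{-m}=\binom{2m-1}{m-1}2^{1-m}\ge(3/2)^{m-1}$. Using \eqref{eq:bal1} if $q<G$ and Theorem \ref{thm:ST} if $q\ge G$, we obtain
\[
|C|\le2Lq^k\max\big\{2^{-m},\sqrt{q/G}\big\}\le2L\sqrt{3/2}\,(2/3)^{m/2}q^{k+1/2}.
\]
It remains to note that $2\sqrt{3/2}<3$.
\end{proof}

When $q$ is large, $s$ can be taken close to $k$, and the saving is governed by the constant $\beta$ of \eqref{eq:beta}.

\begin{corollary}\label{cor:beta}
Fix $r$ and $L$. With $o(1)$ tending to zero as $\min\{n,q\}\to\infty$,
\[
A_q(n,r,L)\le q^{k-b/L}\big(q\,2^{-(\beta-o(1))n}\big)^{1-1/L}
\qquad\text{and}\qquad
A_q(n,r,L)\le2^{-(\frac{b}{b+1}\beta-o(1))n}q^k .
\]
\end{corollary}

\begin{proof}
Take $s=k-\lceil n/\log q\rceil$ in Lemma \ref{lem:balance}. Then $s/n\to\rho$ and $\frac1n\log G\to\beta>0$, so the hypotheses of the lemma hold once $n$ and $q$ are large. Moreover $q^s\le2^{-n}q^k\le q^k/G$, so the maximum in each of \eqref{eq:bal1} and \eqref{eq:bal2} is attained by the second term.
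\end{proof}

For example, suppose that $L\mid t$ and that a sequence of $(r,L)$ list-decodable codes has size at least $2^{-o(n)}q^k$. Theorem \ref{thm:main} forces $q\to\infty$, and then Corollary \ref{cor:beta} gives $q\ge2^{(\beta-o(1))n}$. For $L=2$ this is the exponent obtained in \cite{BDG22} for linear MDS codes. Here it holds for every code and every $L\ge2$.

\section{Attaining the order of the bound requires divisibility}\label{sec:removal}

For a fixed length, the savings of Section \ref{sec:bounds} are constant factors. In this section we show that if $L\nmid t$ and $k$ is not too small, then the saving is unbounded as $q$ grows.

\begin{theorem}\label{thm:removal}
For every $L\ge2$ there is a function $\eta_L(q)$, tending to zero as $q\to\infty$, such that $A_q(n,r,L)\le\eta_L(q)\,q^k$ whenever $\binom{k+b}{b}>L$. This condition holds, in particular, if $L\nmid t$ and $k\ge L$.
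\end{theorem}

\begin{proof}
The condition implies that $b\ge1$, and also that $k\ge2$, since $b+1\le L$. Let $u=\min\{k,L\}$. Then $u\ge2$ and $\binom{u+b}{u}\ge L+1$. By \eqref{eq:params} we can partition $[n]$ into sets $Z,T,P_0,\ldots,P_L$ with $|Z|=k-u$, $|T|=u+b$ and $|P_i|=a$. Let $C$ be $(r,L)$ list-decodable, and choose a subcode $D$ with $|D|\ge|C|/q^{k-u}$ whose codewords coincide on $Z$. It has the following property.
\begin{itemize}
\item[$(*)$] For every $x\in[q]^T$, at most $L$ codewords of $D$ agree with $x$ in $u$ or more coordinates of $T$.
\end{itemize}
Indeed, given $L+1$ such codewords $c^0,\ldots,c^L$, extend $x$ to a word $y$ that equals $c^0$ on $Z$ and $c^i$ on $P_i$. Then each $c^i$ agrees with $y$ in at least $k+a$ coordinates, which is impossible.

Applying $(*)$ to $x=c_T$, we see that each $c\in D$ has $u$ or more agreements in $T$ with at most $L-1$ other members of $D$. A greedy choice gives $D'\subseteq D$ with $|D'|\ge|D|/L$ in which any two codewords have fewer than $u$ agreements in $T$. In particular, $|D'|\le q^u$.

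Let $H$ be the $u$-uniform hypergraph on $T\times[q]$ whose edges are the sets $\{(i,c_i):i\in S\}$ with $c\in D'$ and $S\in\binom Tu$. Each $c\in D'$ gives a copy of $K:=K^{(u)}_{u+b}$ in $H$, and these $|D'|$ copies are pairwise edge-disjoint.

Now consider an arbitrary copy of $K$ in $H$. Any two of its vertices lie in a common edge, so its vertex set is $\{(i,x_i):i\in T\}$ for some $x\in[q]^T$. It has at least $L+1$ edges, and each of them comes from a codeword with at least $u$ agreements with $x$. By $(*)$, two of the edges come from the same codeword, which then has at least $u+1$ agreements with $x$. Choosing this codeword, then $u+1$ coordinates of agreement, and then the remaining entries of $x$, we find that $H$ contains at most
\[
|D'|\binom{u+b}{u+1}q^{b-1}\le4^Lq^{u+b-1}
\]
copies of $K$. By Lemma \ref{lem:removal}, they can all be destroyed by deleting $o(q^u)$ edges. This takes at least $|D'|$ deletions, so $|C|\le Lq^{k-u}|D'|=o(q^k)$. The rate of convergence depends only on $L$ and on the pair $(u,b)$, which takes finitely many values for each $L$.
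\end{proof}

\begin{corollary}
Fix $n,r,L$ with $k\ge L$, and let $q\to\infty$. Then $A_q(n,r,L)=\Theta(q^k)$ if $L\mid t$, and $A_q(n,r,L)=o(q^k)$ otherwise.
\end{corollary}

\begin{proof}
If $L\mid t$, combine Theorem \ref{thm:ST} with Theorem \ref{thm:BGM}, applied over a field of size between $q/2$ and $q$. Otherwise apply Theorem \ref{thm:removal}.
\end{proof}

\begin{remark}
The condition $\binom{k+b}{b}>L$ is necessary when $1\le t<L$. In that case $b=t$ and $k+b=n$, and an RS code of dimension $k$ has at most $\binom nk=\binom{k+b}{b}$ codewords in any ball of radius $t$. Also, $\eta_L(q)$ cannot in general be a negative power of $q$, because of the codes of size $q^{k-o(1)}$ constructed in \cite{GST21} for $L=2$ and odd $t$.
\end{remark}

\section{A small gap to the bound implies a large alphabet}\label{sec:alphabet}

We now fix $q$ and let $n$ grow. The residue of $t$ modulo $L$ plays no role in this section.

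\begin{theorem}\label{thm:gap}
Let $q\ge2$, $L\ge2$ and $0<r<\frac L{L+1}$. Put $\gamma=\min\{r,\rho\}$ and $M=\min\{L,\log q\}$. Then
\[
\epsilon_q(r,L)\ge\frac{\gamma^2}{4}\cdot\frac{\log(1+M)}{M\log q}.
\]
Moreover, for fixed $r$ and $L$ we have $\liminf_{q\to\infty}\epsilon_q(r,L)\log q\ge(1-\frac1L)\beta$.
\end{theorem}

\begin{proof}
The second statement follows by letting $n\to\infty$ in the first bound of Corollary \ref{cor:beta}.

For the first statement, write $\lambda=\log q$, $x=\gamma L/2$ and $\phi(z)=\frac{\log(1+z)}{z}$, and abbreviate $R_q=R_q(r,L)$ and $\epsilon_q=\epsilon_q(r,L)$. The function $\phi$ is decreasing, and $\phi(M)\le1$ because $M\ge1$. We must show that $\epsilon_q\lambda\ge\gamma^2\phi(M)/4$. There are two cases.

\vspace{0.2cm}
{\bf Small alphabets, $\lambda\le x$:} If $r\le1-1/q$, then Lemma \ref{lem:volume} gives
\[
(1-r-R_q)\lambda\ge h(r)+r\log\Big(1-\frac1q\Big)\ge h(r)+r\log r=(1-r)\log\frac1{1-r}\ge r(1-r).
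\]
If $r>1-1/q$, then $R_q=0$, and again $(1-r-R_q)\lambda\ge r(1-r)$. Since $\rho=1-r-r/L$ and $1-r\ge\gamma$, we conclude that
\[
\epsilon_q\lambda\ge r(1-r)-\frac{r\lambda}{L}\ge r\Big(1-r-\frac\gamma2\Big)\ge\frac{\gamma^2}{2}.
\]

\vspace{0.2cm}
{\bf Large alphabets, $\lambda>x$:} Here $x\le M$ and $q\ge1+\lambda>1+x$, so that $(1+\frac1x)(1-\frac1q)\ge1$. We use Lemma \ref{lem:balance} with $s=\lfloor xa\rfloor$. As $n\to\infty$, we have $s/n\to\gamma r/2\le\rho/2$ and
\[
\frac1n\log G\ \to\ \frac rL\Big(\log(1+x)+x\log\Big[\Big(1+\frac1x\Big)\Big(1-\frac1q\Big)\Big]\Big)
\ \ge\ \frac{r\gamma}{2}\phi(x)\ \ge\ \frac{\gamma^2}{2}\phi(M).
\]
Thus the hypotheses of the lemma hold for large $n$. Since $1-1/L\ge1/2$, inequality \eqref{eq:bal1} gives $R_q\le\max\{\rho/2,\ \rho-\gamma^2\phi(M)/(4\lambda)\}$. Hence
\[
\epsilon_q\lambda\ge\min\Big\{\frac{\rho\lambda}{2},\ \frac{\gamma^2}{4}\phi(M)\Big\}=\frac{\gamma^2}{4}\phi(M).\qedhere
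\]
\end{proof}

\begin{corollary}\label{cor:alphabet}
Let $L\ge2$, $\epsilon>0$ and $\gamma=\min\{r,\rho\}$. If there are arbitrarily long $q$-ary $(r,L)$ list-decodable codes of rate at least $\rho-\epsilon$, then
\[
\log q\ge\frac{\gamma^2\log(L+1)}{4L\epsilon}
\qquad\text{and}\qquad
\log q\ge\frac{\gamma}{2\sqrt\epsilon}\sqrt{\log\Big(1+\frac{\gamma}{2\sqrt\epsilon}\Big)} .
\]
\end{corollary}

\begin{proof}
In the notation of the last proof, $\epsilon\lambda\ge\gamma^2\phi(M)/4$. The first bound follows from $\phi(M)\ge\phi(L)$. From $\phi(M)\ge\phi(\lambda)$ we get $\lambda^2\ge\frac{\gamma^2}{4\epsilon}\log(1+\lambda)$. As $\lambda\ge1$, this implies $\lambda\ge\frac{\gamma}{2\sqrt\epsilon}$. Substituting this estimate into the logarithm gives the second bound.
\end{proof}

\section{Tightness of the bounds}\label{sec:tight}

We first compare our bounds with random codes. The argument is the standard deletion method (see \cite{Eli91,AGL24}). We include it because we need an estimate that remains accurate at low rates.

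\begin{proposition}\label{prop:random}
Let $W=Lk-b$ and $Q=\min\big\{\binom nt^{L+1},\binom{nL(L+1)/2}{W}\big\}$. Then
\[
A_q(n,r,L)\ge\tfrac12\,q^{k-b/L}\,Q^{-1/L}.
\]
\end{proposition}

\begin{proof}
By \eqref{eq:params}, $W=(L+1)(n-t)-n$. Call a tuple of words $(x^0,\ldots,x^L)$ {\it bad} if it lies in some ball $B_t(y)$. We count bad tuples in two ways.

Choosing first $y$ and then the words, we see that there are at most $q^n\big(\binom ntq^t\big)^{L+1}=\binom nt^{L+1}q^{(L+1)n-W}$ of them.

Alternatively, let $m_i$ be the number of words of a bad tuple that agree with $y$ in coordinate $i$. Then
\begin{equation}\label{eq:weight}
\sum_{i=1}^n(m_i-1)\ge(L+1)(n-t)-n=W.
\end{equation}
In each coordinate $i$, join the indices of these $m_i$ words by a path. This shows that the tuple satisfies a system of $W$ equations of the form $x^u_i=x^v_i$ which form a forest in every coordinate. There are at most $\binom{nL(L+1)/2}{W}$ such systems, and each has $q^{(L+1)n-W}$ solutions.

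So there are at most $Qq^{(L+1)n-W}$ bad tuples. Select each word of $[q]^n$ independently with probability $p=q^{W/L-n}Q^{-1/L}\le1$. The expected number of selected $(L+1)$-sets that lie in a ball is at most $p^{L+1}Qq^{(L+1)n-W}/(L+1)!\le pq^n/2$. Deleting one word from each such set leaves an $(r,L)$ list-decodable code of expected size at least $pq^n/2$.
\end{proof}

\begin{corollary}\label{cor:tight}
Fix $r$ and $L$.
\begin{enumerate}
\item For every constant $K>0$, if $L\nmid t$ and $2\le q\le2^{Kn}$, then $A_q(n,r,L)=2^{-\Theta(n)}q^k$ as $n\to\infty$. The implied constants depend only on $r,L,K$.
\item The gap satisfies
\[
\Big(1-\frac1L\Big)\rho\log\frac1{(L+1)\rho}\le\liminf_{q\to\infty}\epsilon_q(r,L)\log q\le\limsup_{q\to\infty}\epsilon_q(r,L)\log q\le\rho\log\frac{3(L+1)}{2\rho}.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
The first part follows from Theorem \ref{thm:main} and Proposition \ref{prop:random}, since $q^{b/L}\le2^{Kn}$ and $Q^{1/L}\le2^{3n/2}$. In the second part, the lower bound follows from Theorem \ref{thm:gap} and \eqref{eq:beta}, because $1-r>\frac1{L+1}$. The upper bound follows from Proposition \ref{prop:random}, the estimate $\binom NW\le(3N/W)^W$, and the fact that $W/(Ln)\to\rho$.
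\end{proof}

We end with a family of parameters for which Theorem \ref{thm:general} is sharp up to an absolute constant. The construction is the classical linear representation of an arc, familiar from the theory of generalized quadrangles \cite{PT84}.

\begin{proposition}
Let $L=2$, $n=3a+3$ and $rn=2a+1$, so that $k=2$. If $p$ is a prime power with $n\le p\le2n$ and $q=p^2$, then
\[
\frac{q^2}{2n}\le A_q(n,r,2)\le\frac{8q^2}{n}.
\]
\end{proposition}

\begin{proof}
Theorem \ref{thm:general} with $s=1$ and $e=0$ gives $A_q(n,r,2)\le2q+\frac{2q^2}{a+2}\le\frac{8q^2}{n}$.

For the lower bound, choose distinct $\alpha_1,\ldots,\alpha_n\in\mathbb F_p$ and let $v^i=(1,\alpha_i,\alpha_i^2)$. Any three of these vectors are linearly independent. Encode $x\in\mathbb F_p^3$ by the word whose $i$th symbol is the coset $x+\mathbb F_pv^i$, which takes $p^2=q$ values. The encodings of distinct vectors $x,x'$ agree in coordinate $i$ exactly when $x-x'$ is a multiple of $v^i$, and this happens for at most one $i$. In particular, the code has $p^3\ge q^2/(2n)$ codewords.

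Suppose that the encodings of distinct $x,x',x''$ lie in a ball of radius $t$. Here $W=3$, so \eqref{eq:weight} gives $\sum_i(m_i-1)\ge3$. If some $m_i$ equals $3$, then no two of the codewords agree in any other coordinate, and the sum is at most $2$. Hence the three pairs of codewords agree in three distinct coordinates. Then $x-x'$, $x'-x''$ and $x''-x$ are nonzero multiples of three distinct vectors $v^i$. Their sum is zero, which contradicts linear independence.
\end{proof}

\end{document}
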